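# Correlation clustering reduces to bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of clustering elements when every pair has been judged similar or dissimilar, so as to contradict as few judgments as possible. Charikar, Guruswami and Wirth proved this problem APX-hard using instances in which each element is similar to only a few others. We show that sparse instances account for all of its inapproximability. For every $\varepsilon>0$, a randomized polynomial time reduction replaces any similarity graph by induced subgraphs of maximum degree $2^{O(1/\varepsilon)}$, and loses a factor $1+\varepsilon$ in the expected approximation ratio. Hence every hereditary class of similarity graphs has the same randomized approximation threshold as its members of bounded degree, in the limit as the degree bound grows.

As a consequence, we obtain efficient randomized approximation schemes for graphs that exclude a fixed induced minor (such as chordal graphs and string graphs), for intersection graphs of balls in fixed dimension, and for judgments that roughly respect a doubling metric. The main tool is a vertex sampling theorem whose error is multiplicative and whose sampled degrees do not depend on the size of the graph.

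*Keywords:* Clustering; Approximation algorithm; Random sampling; Approximation scheme

## 1. Introduction

Suppose that a judge labels each pair of elements in a collection as similar ("+") or dissimilar ("−"). We would like to partition the collection so that few similar pairs are separated and few dissimilar pairs are placed together. Minimizing the total number of such disagreements is the problem MinDisAgree on complete graphs, also called correlation clustering or cluster editing.

Since every pair has a label, an instance is described by its *similarity graph* $G=(V,E)$, whose edges are the positive pairs. In this paper, edges and degrees always refer to that graph. We write $n=|V|$, and $\mathrm{OPT}(G)$ for the least number of disagreements.

Algorithms and lower bounds for this problem have developed around different kinds of instances. The first APX-hardness proof, by Charikar, Guruswami and Wirth [12], uses a similarity graph of bounded degree whose intended clusters have three or four elements. The strongest algorithms spend much of their effort on large clusters, for which there are exponentially many candidates. This raises a basic question: do large degrees make the problem any harder to approximate?

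For constraint satisfaction problems, the corresponding question is answered by copying variables and keeping a random subset of the constraints [26]. That method is unavailable here. Every pair must keep a label, and deleting an edge of $G$ reverses a judgment. Keeping a random subset of the *elements* does preserve completeness, and we show that it also preserves approximability.

### 1.1. Previous and related work

Bansal, Blum and Chawla [6] gave the first constant factor approximation. The factor was lowered to 4 in [12], and then to 2.5 [1] and 2.06 [13], all by rounding one linear program. Stronger relaxations gave $1.994+\varepsilon$ [15], $1.73+\varepsilon$ [14], $1.485+\varepsilon$ [10] and $1.3865+\varepsilon$ [18]. Recently, Azizeddin and Kipouridis [4] showed that the exponentially large *cluster LP* has integrality gap exactly $4/3$, and obtained a ratio slightly below $4/3$. Approximately solving that program is a substantial task in itself [10,11,18]. Ratios below $24/23$ are impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [10].

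Approximation schemes are known when the number of clusters is fixed [19] and when the similarity graph is planar [8]. The problem remains NP-hard on very restricted dense graphs, such as cographs [23].

Vertex sampling is well understood when additive error suffices. Small induced subproblems determine the optimum of a dense constraint satisfaction problem [2,20]. Feige and Schechtman [17] and Barak et al. [7] proved such results for sparser regular instances. The work closest to ours is that of Bhaskara, Daruki and Venkatasubramanian [9], who sample vertices for Max-Cut and for maximizing agreements. An error proportional to the number of edges is too large for our purposes, because $\mathrm{OPT}(G)$ may be far smaller than $|E|$.

We use several earlier ideas. Describing a cluster by a few random members, followed by a union bound over descriptions, goes back to [3,20]; sampled members guide local search for correlation clustering in [16]. Our *cores* are a form of the clean clusters of [6] and the atoms of [14]. We separate degree scales by shifting, as in [5].

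### 1.2. Our results

*Reduction to bounded degree:* For each $\varepsilon\in(0,1)$, our reduction selects vertex-disjoint induced subgraphs of $G$ with maximum degree $2^{O(1/\varepsilon)}$. From $\alpha$-approximate clusterings of these subgraphs, it builds a clustering of $G$ with expected cost at most $(1+\varepsilon)\alpha\,\mathrm{OPT}(G)$ (Theorem 3). It makes no assumption about $G$, or about how the subgraphs were clustered.

*Sampling:* When all degrees are within a constant factor of each other, sampling vertices until the degrees are about $\mathrm{poly}(1/\varepsilon)$ preserves the expected optimum, after rescaling, within a factor $1-\varepsilon$ (Corollary 1). There is no additive term and no dependence on $\log n$.

*Approximation schemes:* We obtain expected ratio $1+\varepsilon$ in time $f(\varepsilon)n^{O(1)}$ for each of the following kinds of similarity graph (Corollary 2):

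- graphs that exclude a fixed induced minor;
- intersection graphs of balls in a fixed dimension;
- graphs on points of a doubling metric in which pairs at distance at most 1 are similar, pairs beyond a fixed distance are dissimilar, and the other labels are arbitrary.

These classes contain arbitrarily dense graphs. We know of no earlier approximation scheme even for chordal graphs.

*Hardness:* For every class closed under induced subgraphs, the best ratio attainable in randomized polynomial time is the limit of the best ratios for its members of bounded degree (Theorem 5). For the class of all graphs, this answers the question above. We do not determine the limit for that class, nor do we improve the known bounds on it.

### 1.3. Organization

Section 2 shows how to lift clusters from a sample with small additive error. Section 3 makes the error multiplicative and completes the reduction. The approximation schemes are in Section 4, and the consequences for hardness are in Section 5.

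## 2. Lifting clusters from a sample

### 2.1. Notation

Let $N[v]$ consist of $v$ and its neighbors, and let $d(v)=|N[v]|$. For a function $f$ on vertices, $f(A)$ means $\sum_{v\in A}f(v)$. The symbol $\oplus$ denotes symmetric difference. Our algorithms may toss coins of any rational bias.

Put $w(u,v)=1$ if $v\in N[u]$, and $w(u,v)=-1$ otherwise. Let $w(A,B)=\sum_{u\in A,\,v\in B}w(u,v)$. If $v$ lies in cluster $C$ of a clustering $P$, the number of disagreements at $v$ is
$$\mathrm{err}_P(v)=|N[v]\oplus C|=d(v)-w(v,C).$$
Summing over $v$ gives
$$2\,\mathrm{cost}(P)=\mathrm{err}_P(V)=d(V)-\sum_{C\in P}w(C,C).\tag{1}$$

Call a set $C$ *cohesive* if $|N[v]\cap C|>|C|/2$ for all $v\in C$. Equivalently, $w(v,C)>0$ for all $v\in C$.

**Observation 1.** *If $v\in C$ and $w(v,C)\le0$, then removing $v$ increases $w(C,C)$ by $1-2w(v,C)>0$. In particular, every cluster of an optimal clustering is cohesive.*

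Now fix integers $b\le D$ such that $d(v)\le D$ for all $v$, and put $p=b/D$. Let $S$ contain each vertex independently with probability $p$, and define
$$S_0=\{v\in S:\ |N[v]\cap S|\le 2b\}.$$
The graph $G[S_0]$ has maximum degree less than $2b$.

Before $S$ is drawn, we also fix a set $L\subseteq V$ and a nonnegative integer $r(v)$ for each $v\in L$. This is a *reward* that $v$ gives up if it joins a cluster. For families of disjoint subsets of $L$, define
$$\mathrm{val}(\mathcal C)=\sum_{C\in\mathcal C}\bigl(w(C,C)-r(C)\bigr),\qquad
\mathrm{val}_p(\mathcal Q)=\sum_{Q\in\mathcal Q}\Bigl(\frac{w(Q,Q)}{p^2}-\frac{r(Q)}{p}\Bigr).$$
Given a family $\mathcal Q$ inside the sample, we seek a family $\mathcal C$ with $\mathrm{val}(\mathcal C)$ nearly as large as $\mathrm{val}_p(\mathcal Q)$.

### 2.2. The algorithm

The obvious approach sends each vertex to the sampled cluster that it likes best. However, vertices that like the same sampled cluster may dislike each other. We therefore let each vertex respond both to the sampled cluster and to the vertices that have joined it.

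Let $\delta\in(0,1)$ and $k=\lceil\delta^{-2}\rceil$.

> **AlgLift**
>
> *Input:* a family $\mathcal Q$ of disjoint subsets of $L\cap S_0$.
>
> 1. While some $Q\in\mathcal Q$ contains a vertex $v$ with $w(v,Q)\le0$, remove $v$ from $Q$. Then discard the sets of size less than $\delta b$. Call the remaining sets $Q_1,\dots,Q_m$.
> 2. For each $i$, draw *representatives* $s_{i1},\dots,s_{ik}$ independently and uniformly from $Q_i$. Put
> $$a_i(v)=\frac{|Q_i|}{pk}\sum_{j=1}^k w(v,s_{ij}).$$
> 3. Start with empty sets $C_1,\dots,C_m$. As long as doing so increases
> $$F=\sum_{i=1}^m\Bigl(\tfrac12w(C_i,C_i)+a_i(C_i)-r(C_i)\Bigr),$$
> move one vertex of $L$ into a set, out of a set, or between two sets, keeping the sets disjoint.
> 4. Return $\mathcal C=\{C_1,\dots,C_m\}$.

In step 3, we order the indices by their first representatives and always make the lexicographically first improving move. The outcome then depends on $\mathcal Q$ only through the sizes $|Q_i|$ and the representatives.

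**Theorem 1.** *There is an absolute constant $c$ such that the following holds when $b\ge c\delta^{-6}$. Let $\mathcal Q$ be a family of disjoint subsets of $L\cap S_0$, which may depend on $S$ in any way. Then AlgLift runs in time polynomial in $n$ and $D$, and*
$$\mathbb E\,\mathrm{val}(\mathcal C)\ \ge\ \mathbb E\,\mathrm{val}_p(\mathcal Q)-20\,\delta D|L|.$$

### 2.3. Analysis

Write $\ell=|L|$. The sample is so sparse that a constant fraction of its neighborhoods may be atypical. We therefore control only errors summed over the whole graph.

#### 2.3.1. Pruning

By Observation 1, and because $r\ge0$, removing vertices in step 1 does not decrease $\mathrm{val}_p$. Discarding the small sets loses at most $\delta b\,|S\cap L|/p^2$, which has expectation $\delta D\ell$. Let $\mathcal Q'=\{Q_1,\dots,Q_m\}$. Its sets are cohesive subsets of $S_0$, so
$$\delta b\le|Q_i|<4b,\qquad \mathbb E\,m\le\frac{p\ell}{\delta b}.\tag{2}$$

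In particular $a_i(v)\le4D$, and so $0\le F\le5D\ell$ throughout step 3. Since $2kbF$ is an integer, that step makes at most $10kbD\ell$ moves. This proves the bound on the running time.

#### 2.3.2. Prices

For the final sets $C_i$ and each $v\in L$, define
$$\pi_i(v)=w(v,C_i)+a_i(v)-r(v),\qquad \varphi(v)=\max\{0,\pi_1(v),\dots,\pi_m(v)\}.$$
We call $\varphi(v)$ the *price* of $v$. It lies in $[0,5D]$.

Removing $v$ from $C_i$ decreases $F$ by $\pi_i(v)-\frac12$. Inserting $v$ into a set $C_j$ that does not contain it increases $F$ by $\pi_j(v)+\frac12$. As no improving move remains, $\pi_i(v)=\varphi(v)$ for $v\in C_i$, and $\varphi(v)=0$ for every unassigned vertex. Since the $Q_i$ are also disjoint,
$$\sum_i\pi_i(C_i)=\varphi(L),\qquad \sum_i\pi_i(Q_i)\le\varphi(S\cap L).$$

Let $e_i(v)=a_i(v)-w(v,Q_i)/p$ be the error made by the representatives. Then
$$\begin{aligned}
\pi_i(C_i)&=w(C_i,C_i)-r(C_i)+\frac{w(C_i,Q_i)}p+e_i(C_i),\\
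\frac{\pi_i(Q_i)}p&=\frac{w(Q_i,Q_i)}{p^2}-\frac{r(Q_i)}p+\frac{w(Q_i,C_i)}p+\frac{e_i(Q_i)}p.
\end{aligned}$$
The mixed terms cancel on subtraction, which is the reason for our choice of $F$. We obtain
$$\mathrm{val}_p(\mathcal Q')-\mathrm{val}(\mathcal C)\le
\Bigl(\frac{\varphi(S\cap L)}p-\varphi(L)\Bigr)+\sum_i e_i(C_i)-\frac1p\sum_i e_i(Q_i).\tag{3}$$

#### 2.3.3. The error of the representatives

Condition on $S$ and $\mathcal Q$. Each $e_i(v)$ has mean zero, so the last term of (3) has mean zero. Moreover,
$$\mathrm{Var}\,e_i(v)\le\frac{|Q_i|^2}{p^2}\cdot\frac4k\cdot\frac{|N[v]\cap Q_i|}{|Q_i|}\le\frac{16b}{p^2k}\,|N[v]\cap Q_i|.$$
Sum over $i$ and remove the conditioning. Since $\mathbb E|N[v]\cap S|\le b$, we get $\mathbb E\sum_ie_i(v)^2\le16D^2/k$. The $C_i$ are disjoint, and therefore
$$\mathbb E\sum_ie_i(C_i)\le\sum_{v\in L}\mathbb E\Bigl(\sum_ie_i(v)^2\Bigr)^{1/2}\le4\delta D\ell.\tag{4}$$

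#### 2.3.4. The sample estimates the prices

If $\varphi$ were fixed before sampling, the first term of (3) would have mean zero. We show that $\varphi$ depends on too little of the sample to bias this term by much.

A *piece* consists of an integer in $\{1,\dots,4b\}$ and a sequence
$$s_1,\ u_2,s_2,\ \dots,\ u_k,s_k$$
of vertices of $L$, with $u_j\in N[s_1]$ and $s_j\in N[u_j]$. Repetitions are allowed. Its *support* is the set of vertices in the sequence. A *sketch* $\sigma$ is a set of pieces with disjoint supports. Let $T_\sigma$ be the union of these supports, and let $|\sigma|$ be the number of pieces.

Reading each piece as a size and a list of representatives, we can run step 3 on any sketch. This defines a function $\varphi_\sigma:L\to[0,5D]$ without reference to $S$.

Since $Q_i$ is cohesive, the sets $N[s_{i1}]$ and $N[s_{ij}]$ meet inside $Q_i$. Hence the actual run of AlgLift has a sketch $\sigma^*$ with
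$$|\sigma^*|=m,\qquad T_{\sigma^*}\subseteq S,\qquad \varphi_{\sigma^*}=\varphi.$$

Give each piece the weight $p^{t}$, where $t$ is the size of its support. Summing over its first vertex contributes $p\ell$. Each later vertex either repeats one of at most $2k$ earlier vertices, or is new and contributes at most $pD=b$. As $b\ge2k$, the total weight of all pieces is at most
$$4b\cdot p\ell\cdot(2k+b)^{2k-2}\le p\ell\,\Gamma,\qquad\text{where }\Gamma=(2b)^{2k}.$$
The sketches with $j$ pieces thus have total weight at most $(p\ell\Gamma)^j/j!$. With $\kappa=\ln(\Gamma/\delta^2)$, this gives
$$\sum_\sigma p^{|T_\sigma|}e^{-\kappa|\sigma|}\le\exp(\delta^2p\ell).\tag{5}$$

For a fixed sketch, put $\psi=\varphi_\sigma/(5D)$ and
$$Y_\sigma=\psi\bigl((S\cap L)\setminus T_\sigma\bigr)-p\,\psi(L).$$
This variable is independent of the event $T_\sigma\subseteq S$. Using $e^z-1\le z+z^2$ on $[0,1]$, we have
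$$\mathbb E\,e^{\delta Y_\sigma}=e^{-\delta p\psi(L)}\prod_{v\in L\setminus T_\sigma}\Bigl(1+p\bigl(e^{\delta\psi(v)}-1\bigr)\Bigr)\le\exp(\delta^2p\ell).$$
Together with (5), this yields
$$\mathbb E\,e^{\delta Y_{\sigma^*}-\kappa m}\le\sum_\sigma\mathbb E\Bigl[\mathbf 1[T_\sigma\subseteq S]\;e^{\delta Y_\sigma-\kappa|\sigma|}\Bigr]\le\exp(2\delta^2p\ell).$$
By Jensen's inequality, $\mathbb E\,Y_{\sigma^*}\le2\delta p\ell+(\kappa/\delta)\,\mathbb E\,m$. Restoring the at most $2km$ vertices of $T_{\sigma^*}$ and applying (2), we find
$$\mathbb E\Bigl[\frac{\varphi(S\cap L)}p-\varphi(L)\Bigr]\le5D\ell\Bigl(2\delta+\frac{\kappa/\delta+2k}{\delta b}\Bigr)\le15\delta D\ell.\tag{6}$$
The last step requires $b\ge(\kappa/\delta+2k)/\delta^2$. The right side is $O(\delta^{-5}\ln(2b))$, so $b\ge c\delta^{-6}$ suffices when $c$ is large.

#### 2.3.5. Summary

Pruning loses at most $\delta D\ell$ in expectation. By (3), (4) and (6), the remaining steps lose at most $19\delta D\ell$. This proves Theorem 1. □

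## 3. The reduction to bounded degree

The error in Theorem 1 is affordable when a typical vertex of $L$ is involved in $\Omega(D)$ disagreements. We now deal with the other vertices, which lie in nearly perfect clusters. Their effect on the rest of the graph will be captured by the rewards.

### 3.1. Cores

For a set $K$ of vertices, let
$$x(K)=\sum_{u\in K}|N[u]\oplus K|=d(K)-w(K,K).$$
A nonempty set $K$ is a *$\gamma$-core* if $|N[u]\oplus K|\le|K|/10$ for every $u\in K$, and $x(K)\le\gamma|K|^2$.

**Lemma 1.** *Let $K$ be a $\gamma$-core. Any clustering can be changed, by moving only vertices of $K$ and without increasing its cost, so that $K$ lies within one cluster.*

**Proof.** Write $q=|K|$, and consider the pairs with an endpoint in $K$. If we make $K$ a cluster by itself, at most $q^2/10$ of these pairs are disagreements. Suppose that this operation changes the status (together or apart) of at least $q^2/5$ pairs. Then at least $q^2/10$ of those were disagreements beforehand, and the cost does not increase.

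Otherwise, let $C$ be a cluster containing the most vertices of $K$. At least $q\,|K\setminus C|/2$ pairs inside $K$ are separated, so $|K\cap C|>3q/5$. Also $|K\cap C|\,|C\setminus K|<q^2/5$, so $|C\setminus K|<q/3$.

Move all of $K\setminus C$ into $C$. Each moved vertex previously had more than $3q/5-q/10=q/2$ disagreements with $K\cap C$. It now has at most $q/10+q/3<q/2$ disagreements in total. □

Given disjoint cores $K_1,\dots,K_t$, call the remaining vertices *loose*, and let $L$ be the set of them. Define
$$r(v)=\max\{0,\,2w(v,K_1),\dots,2w(v,K_t)\},\qquad X=\sum_ix(K_i),\qquad U=X+d(L).\tag{7}$$

**Lemma 2.** *Suppose that the $K_i$ are $\gamma$-cores, with $\gamma\le1/10$. The following can be done in polynomial time.*

(a) *From a family $\mathcal C$ of disjoint subsets of $L$, construct a clustering $P$ with*
$$2\,\mathrm{cost}(P)\le U-r(L)-\mathrm{val}(\mathcal C)+9\gamma X.$$

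(b) *From a clustering $P$, construct a family $\mathcal Q$ of disjoint subsets of $L$ with*
$$2\,\mathrm{cost}(P)\ge U-\sum_{Q\in\mathcal Q}w(Q,Q)-r\Bigl(L\setminus\bigcup\mathcal Q\Bigr)-9\gamma X.$$

**Proof.** Say that a loose vertex is *close* to a core $K$ if it has more than $|K|/3$ neighbors in $K$. Any set $A$ of vertices close to $K$ has $|A|\le3x(K)/|K|$. Hence $|A|\le|K|/3$ and $|A|^2\le9\gamma x(K)$. It follows that
$$\bigl|\,w(K\cup A,K\cup A)-w(K,K)-2w(A,K)\,\bigr|\le9\gamma x(K).\tag{8}$$

For (a), take the cores and the nonempty sets of $\mathcal C$ as clusters. Each remaining vertex with $r(v)>0$ joins a core attaining the maximum in (7), and it is close to that core. The other vertices become singletons. The bound follows from (1) and (8).

For (b), first apply Lemma 1 to each core in turn. Next, consider a cluster $C$ containing a core $K$, and let $A$ be the set of loose vertices of $C$ that are close to $K$. Splitting $K\cup A$ from the rest of $C$ changes the cost by $w\bigl(K\cup A,\,C\setminus(K\cup A)\bigr)$.

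This change is not positive. A loose vertex $z$ in the rest of $C$ has $w(z,K\cup A)\le-|K|/3+|A|\le0$. Another core $K'\subseteq C$ has at most $\min\{|K|,|K'|\}^2/10$ edges to $K$, so
$$w(K\cup A,K')\le\bigl(-\tfrac45+\tfrac13\bigr)|K||K'|<0.$$

After doing this for every core, let $\mathcal Q$ consist of the clusters without a core. Now apply (1) and (8), with $2w(A,K)\le r(A)$. □

### 3.2. Sampling with multiplicative error

We keep the definitions of $b$, $D$, $p$, $S$ and $S_0$ from Section 2.1. For $M\ge1$, define the *deficiency* of $G$ by
$$\mathrm{def}(G)=\sum_v\max\{0,\ D/M-d(v)\}.$$

**Theorem 2.** *For $\varepsilon\in(0,1)$ and $M\ge1$ there is $b_0=(2M/\varepsilon)^{O(1)}$ with the following property. Suppose that $b_0\le b\le D$ and $d(v)\le D$ for all $v$. Let $P'$ be a clustering of $G[S_0]$, which may depend on $S$ in any way. In randomized time polynomial in $n$ and $D$, we can construct a clustering $P$ of $G$ with*
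$$\mathbb E\,\mathrm{cost}(P)\le\frac{\mathbb E\,\mathrm{cost}(P')}{p^2}+\varepsilon\bigl(\mathrm{OPT}(G)+\mathrm{def}(G)\bigr).$$

For the proof, set
$$\eta=\frac{\varepsilon}{10^5},\qquad \delta=\frac{\varepsilon\eta^2}{10^5M}.$$
We take $b_0\ge c\delta^{-6}$, with $c\ge1$ as in Theorem 1, and large enough for Lemma 3 below.

#### 3.2.1. Finding the cores

Compute a clustering $R$ of $G$ by the deterministic factor 4 algorithm of [12]. Thus $\mathrm{err}_R(V)\le8\,\mathrm{OPT}(G)$. Call a cluster $B$ of $R$ *clean* if
$$|B|\ge\frac D{2M}\qquad\text{and}\qquad \mathrm{err}_R(B)\le\frac{\eta^2|B|^2}{200}.$$
From each clean cluster, take the set $K=\{u\in B:\mathrm{err}_R(u)\le|B|/100\}$.

We have $|B\setminus K|\le100\,\mathrm{err}_R(B)/|B|\le\eta^2|B|/2$. For $u\in K$, we also have $|N[u]\oplus K|\le\mathrm{err}_R(u)+|B\setminus K|$. These inequalities give
$$|N[u]\oplus K|\le\frac{|K|}{40},\qquad x(K)\le101\,\mathrm{err}_R(B)\le\eta^2|K|^2,\qquad \frac D{3M}\le|K|\le2D.\tag{9}$$
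So the sets $K$ are disjoint $\eta^2$-cores. Define $L$, $r$, $X$ and $U$ from them by (7). None of these depends on $S$.

A loose vertex $v$ is of one of three kinds.

- Its cluster has size less than $D/(2M)$. Then $\mathrm{err}_R(v)+\max\{0,D/M-d(v)\}\ge D/(2M)$.
- Its cluster is large enough but is not clean. The average of $\mathrm{err}_R$ over that cluster is then at least $\eta^2D/(400M)$.
- It was removed from a clean cluster. Then $\mathrm{err}_R(v)\ge D/(200M)$.

Consequently
$$X\le808\,\mathrm{OPT}(G),\qquad D|L|\le\frac{400M}{\eta^2}\bigl(8\,\mathrm{OPT}(G)+\mathrm{def}(G)\bigr).\tag{10}$$

#### 3.2.2. Cores in the sample

For a core $K$, write $K_S=K\cap S$ and $\mu=p|K|$. By (9), $b/(3M)\le\mu\le2b$. We say that $K$ *survives* if

1. $|K_S|\ge\mu/2$;
2. every $u\in K_S$ belongs to $S_0$ and satisfies $|(N[u]\oplus K)\cap S|\le\mu/20$; and
3. $\sum_{u\in K_S}|(N[u]\oplus K)\cap S|\le\eta\mu^2/4$.

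**Lemma 3.** *Condition on one or two specified vertices belonging to $S$. Each core then fails to survive with probability at most $5\eta$. Each specified vertex lies outside $S_0$ with probability at most $\delta$.*

**Proof.** Conditioning adds at most two to the number of sampled vertices in any set. By the Chernoff bound, a sampled vertex lies outside $S_0$ with probability $e^{-\Omega(b)}$, and condition 1 fails with probability $e^{-\Omega(\mu)}$.

Given also that $u\in K_S$, the count in condition 2 has mean at most $\mu/40+2$. A union bound over $u$, weighted by the probability that $u$ is sampled, shows that condition 2 fails with probability at most $(2b+2)e^{-\Omega(b/M)}$.

The sum in condition 3 counts the sampled members of a set of $x(K)$ ordered pairs of distinct vertices. Each specified vertex is in at most $3D$ of these pairs. The conditional mean is therefore at most $\eta^2\mu^2+6b+2$. By Markov's inequality, condition 3 fails with probability at most $4\eta+O(M^2/(\eta b))$.

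Both assertions follow when $b_0$ is a sufficiently large fixed power of $2M/\varepsilon$. □

Let $H$ be the subgraph induced by $L\cap S_0$ together with the sets $K_S$ of the surviving cores. It is an induced subgraph of $G[S_0]$, and these sets $K_S$ are $\eta$-cores of $H$. Let $r_H$, $X_H$ and $U_H$ be the quantities (7) for $H$ and these cores.

**Lemma 4.** *We have*
$$\mathbb E\,X_H\le p^2X,\qquad \mathbb E\,U_H\ge p^2\bigl(U-20\eta X-2\delta D|L|\bigr),$$
*and*
$$\mathbb E\sum_{v\in L\cap S_0}\max\{0,\ r_H(v)-p\,r(v)\}\le4\delta p^2D|L|.$$

**Proof.** The quantity $X$ counts the ordered pairs $(u,v)$ with $u$ in a core $K$ and $v\in N[u]\oplus K$. The quantity $U$ counts these pairs and also those with $u\in L$ and $v\in N[u]$. In each case, the corresponding quantity for $H$ counts exactly the pairs with both ends in $H$. The first bound is now immediate.

Each pair counted by $U$ is sampled with probability at least $p^2$. At most $2X$ of the pairs have an end in a core. By Lemma 3, such a pair, once sampled, is missing from $H$ with probability at most $10\eta$. There are at most $D|L|$ other pairs, and for them this probability is at most $2\delta$. This proves the second bound.

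For the third, fix $v\in L$. For each core $K$, let $n_K=|N[v]\cap K|$ and define
$$Z_K=\begin{cases}w(v,K_S)-p\,w(v,K)&\text{if }n_K\ge|K|/4,\\ 2\bigl(|N[v]\cap K_S|-p\,n_K\bigr)&\text{otherwise.}\end{cases}$$
In both cases $Z_K$ has mean zero and variance at most $4pn_K$. In the second case, if $K$ survives then $|K_S|\ge2pn_K$, and so $w(v,K_S)\le Z_K$. Therefore, whenever $v\in S_0$,
$$r_H(v)\le p\,r(v)+2\Bigl(\sum_KZ_K^2\Bigr)^{1/2}.$$

Since $\sum_Kn_K\le D$, the last term has mean at most $4\sqrt b$. It is independent of whether $v\in S$. The expected sum in the lemma is thus at most $4\sqrt b\,p|L|=4p^2D|L|/\sqrt b$, and $b\ge\delta^{-2}$. □

#### 3.2.3. Proof of Theorem 2

> **AlgExtend**
>
> 1. Find the cores of $G$, and form the graph $H$.
> 2. Restrict $P'$ to $H$, and apply Lemma 2(b) in $H$ to obtain $\mathcal Q$.
> 3. Run AlgLift on $\mathcal Q$, with the set $L$ and the rewards $r$ of $G$, to obtain $\mathcal C$.
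> 4. Apply Lemma 2(a) in $G$ to $\mathcal C$, and return the resulting clustering $P$.

Restriction does not increase the cost of $P'$. In the bound of Lemma 2(b), replace $r_H$ by $p\,r$, with the error bounded in Lemma 4. Observe that
$$\sum_{Q\in\mathcal Q}w(Q,Q)+p\,r\Bigl((L\cap S_0)\setminus\bigcup\mathcal Q\Bigr)\le p^2\,\mathrm{val}_p(\mathcal Q)+p\,r(L\cap S),$$
and that $\mathbb E\,r(L\cap S)=p\,r(L)$. Lemma 4 now gives
$$\frac{2\,\mathbb E\,\mathrm{cost}(P')}{p^2}\ge U-r(L)-\mathbb E\,\mathrm{val}_p(\mathcal Q)-29\eta X-6\delta D|L|.$$
On the other hand, Theorem 1 and Lemma 2(a) give
$$2\,\mathbb E\,\mathrm{cost}(P)\le U-r(L)-\mathbb E\,\mathrm{val}_p(\mathcal Q)+9\eta^2X+20\delta D|L|.$$

The two right sides differ by at most $30\eta X+26\delta D|L|$. By (10) and our choice of $\eta$ and $\delta$, this is at most $2\varepsilon(\mathrm{OPT}(G)+\mathrm{def}(G))$. □

**Corollary 1.** *If $D/M\le d(v)\le D$ for all $v$, and $b_0\le b\le D$, then*
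$$(1-\varepsilon)\,\mathrm{OPT}(G)\le\frac{\mathbb E\,\mathrm{OPT}(G[S])}{p^2}\le\mathrm{OPT}(G).$$

**Proof.** For the upper bound, which holds for every graph, restrict an optimal clustering to $S$. For the lower bound, apply Theorem 2 to an optimal clustering of $G[S_0]$. Its cost is at most $\mathrm{OPT}(G[S])$, and the deficiency is zero. □

### 3.3. Arbitrary degrees

One sampling rate cannot serve vertices of very different degrees, so we first divide the graph into levels. Let $h(t)=1+\frac12+\dots+\frac1t$, and let $\Lambda$ be a positive integer. Choose $\theta$ uniformly from $[0,\Lambda)$, and put
$$V_j=\bigl\{v:\ \lfloor(h(d(v))+\theta)/\Lambda\rfloor=j\bigr\}.$$
There are at most $n+1$ possible outcomes, each with rational probability. Let $J$ be the number of edges joining different levels.

**Lemma 5.** $\ \mathbb E\bigl[J+\sum_j\mathrm{OPT}(G[V_j])\bigr]\le(1+4/\Lambda)\,\mathrm{OPT}(G)$.

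**Proof.** Split each cluster of an optimal clustering $P^*$ according to level. The result costs at least $J+\sum_j\mathrm{OPT}(G[V_j])$. It therefore suffices to bound the expected number of newly separated pairs.

Let $v$ lie in cluster $C$ of $P^*$. By Observation 1, $d(v)>|C|/2$. Also $\bigl|d(v)-|C|\bigr|\le\mathrm{err}_{P^*}(v)$. Hence
$$\bigl|h(d(v))-h(|C|)\bigr|\le\frac{2\,\mathrm{err}_{P^*}(v)}{|C|}.$$
Two vertices $u,v\in C$ thus receive different levels with probability at most $2\bigl(\mathrm{err}_{P^*}(u)+\mathrm{err}_{P^*}(v)\bigr)/(\Lambda|C|)$. The sum over all such pairs is at most $2\,\mathrm{err}_{P^*}(V)/\Lambda=4\,\mathrm{OPT}(G)/\Lambda$. □

Given $\varepsilon$, set $\varepsilon'=\varepsilon/5$, $\Lambda=\lceil4/\varepsilon'\rceil$ and $M=3^{\Lambda+1}$. Let $b=\lceil b_0\rceil$, where $b_0$ is supplied by Theorem 2 for $\varepsilon'$ and $M$. Then $b=2^{O(1/\varepsilon)}$.

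> **AlgReduce**
>
> 1. Draw the levels $V_j$. For each nonempty level, let $D_j=\max_{v\in V_j}d(v)$, with $d$ measured in $G$.
> 2. If $D_j\le b$, let $H_j=G[V_j]$. Otherwise, sample $G[V_j]$ at rate $b/D_j$, and let $H_j$ be the subgraph induced by the resulting set $S_0$.
> 3. Obtain a clustering $P'_j$ of each $H_j$.
> 4. For each sampled level, use AlgExtend to turn $P'_j$ into a clustering of $G[V_j]$. For the other levels, keep $P'_j$.
> 5. Return the union of these clusterings.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $\alpha\ge1$. For every graph $G$, the graphs $H_j$ are vertex-disjoint induced subgraphs with maximum degree at most $\Delta(\varepsilon)=2^{O(1/\varepsilon)}$. Suppose that, given the choices in steps 1 and 2, each $P'_j$ has expected cost at most $\alpha\,\mathrm{OPT}(H_j)$. Then AlgReduce returns a clustering of expected cost at most*
$$(1+\varepsilon)\,\alpha\,\mathrm{OPT}(G).$$
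*Apart from step 3, its running time is $2^{O(1/\varepsilon)}n^{O(1)}$.*

**Proof.** We may take $\Delta(\varepsilon)=2b$. Only the cost bound needs further argument.

Fix the levels. Since $\ln t\le h(t)\le1+\ln t$, every $v\in V_j$ has $d(v)\ge D_j/M$ in $G$. Any deficiency in $G[V_j]$ is therefore caused by edges to other levels, and the deficiencies sum to at most $2J$.

For a level sampled at rate $p$, we have $\mathbb E\,\mathrm{OPT}(H_j)\le p^2\,\mathrm{OPT}(G[V_j])$. By Theorem 2, the expected total cost is at most
$$J+(\alpha+\varepsilon')\sum_j\mathrm{OPT}(G[V_j])+2\varepsilon'J\ \le\ \alpha(1+2\varepsilon')\Bigl(J+\sum_j\mathrm{OPT}(G[V_j])\Bigr).$$
Now average over the levels using Lemma 5, and note that $(1+2\varepsilon')(1+\varepsilon')\le1+\varepsilon$. □

Theorem 3 also removes the need to solve an exponentially large relaxation. In a graph of maximum degree $\Delta$, a cohesive set has at most $2\Delta+1$ vertices and diameter at most two. The cluster LP, which has a variable for each possible cluster, can therefore be restricted to $O_\Delta(n)$ variables and solved exactly. The rounding in [4, Theorem 1.1] turns any feasible solution of that program into a clustering of expected cost at most $4/3$ times its value. Together these recover the known ratio $4/3+\varepsilon$ for all graphs, using an ordinary linear program.

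### 3.4. A limitation of sampling

The sampled degree must grow as $\varepsilon$ decreases. Consider $G=K_{q,q}$, with $D=q+1$. A cluster with $i$ vertices on one side and $j$ on the other saves $(i+j-(i-j)^2)/2$ disagreements compared with singletons. So a perfect matching is optimal, and $\mathrm{OPT}(G)=q^2-q$.

Using a maximum matching in the sample gives
$$\mathbb E\,\mathrm{OPT}(G[S])\le(pq)^2-pq+\sqrt{pq/2}.$$
Letting $q\to\infty$ shows that Corollary 1 requires $b=\Omega(1/\varepsilon)$.

The exponential degree bound in Theorem 3 comes only from the width of the levels. We do not know whether a polynomial bound suffices there.

## 4. Approximation schemes

A class $\mathcal G$ of graphs is *hereditary* if it is closed under taking induced subgraphs. Let $\mathcal G_\Delta$ denote its members of maximum degree at most $\Delta$.

Call a hereditary class *hyperfinite at bounded degree* if the following holds. For every $\Delta$ and $\beta>0$ there is a $t$ such that each nonempty graph in $\mathcal G_\Delta$ has a nonempty set $A$ of at most $t$ vertices with at most $\beta|A|$ edges leaving it.

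**Theorem 4.** *Let $\mathcal G$ be hereditary and hyperfinite at bounded degree. For every $\varepsilon\in(0,1)$, MinDisAgree on similarity graphs in $\mathcal G$ has a randomized algorithm with expected ratio $1+\varepsilon$ and running time $f(\varepsilon)n^{O(1)}$. The function $f$ depends on $\mathcal G$, and the exponent is an absolute constant.*

**Proof.** By Theorem 3, it suffices to give such a scheme for each $\mathcal G_\Delta$. We use a standard peeling argument, as in [21].

Components that are cliques become clusters at no cost. Let $n'$ be the number of remaining vertices. Each of them lies on an induced path with three vertices, and every clustering has a disagreement among the three pairs of such a path. Each remaining vertex is therefore within distance two of an endpoint of a disagreement. It follows that $n'\le2(\Delta^2+1)\,\mathrm{OPT}$.

Put $\beta=\varepsilon/(2\Delta^2+2)$, and take the corresponding $t$. Repeatedly remove a set $A$ as in the definition, and cluster it optimally by exhaustive search. We may take $A$ to be connected, since one of its components also satisfies the inequality. There are then only $O_{\Delta,t}(n)$ candidates at each step.

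The disagreements inside the removed sets total at most $\mathrm{OPT}$. Those between the sets total at most $\beta n'\le\varepsilon\,\mathrm{OPT}$. □

An *induced minor* of a graph is obtained from it by deleting vertices and contracting edges. A metric space has *doubling constant* $\lambda$ if every ball can be covered by $\lambda$ balls of half its radius.

**Corollary 2.** *The conclusion of Theorem 4 holds for each of the following classes.*

(a) *Graphs that exclude a fixed graph as an induced minor.*

(b) *Intersection graphs of balls, of arbitrary radii, in a Euclidean space of fixed dimension.*

(c) *For fixed $\lambda$ and $\tau\ge1$, graphs whose vertices are points of a metric space with doubling constant $\lambda$, in which pairs at distance at most $1$ are adjacent and pairs at distance more than $\tau$ are not.*

*No geometric representation is needed as part of the input.*

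**Proof.** All three classes are hereditary. Fix $\Delta$.

A *balanced separator* is a set of vertices whose removal leaves components with at most a fixed fraction, less than one, of the vertices. A graph that excludes a fixed induced minor has a balanced separator of size $O(\sqrt{|E|})$ [22]. An intersection graph of $n$ balls in $\mathbb R^s$, with no point in more than $\Delta+1$ balls, has one of size $O_s((\Delta+1)^{1/s}n^{1-1/s})$ [25]. Thus, in cases (a) and (b), the graphs in $\mathcal G_\Delta$ have balanced separators of size $O(n^{1-\zeta})$ for some $\zeta>0$.

As in [24], remove separators recursively until every component has at most $t$ vertices. Charge each separator equally to the vertices of the component that it splits. The charges to any one vertex are bounded by a geometric series with sum $O(t^{-\zeta})$, so $O(nt^{-\zeta})$ vertices are removed. For large $t$, some remaining component $A$ has $O(\Delta t^{-\zeta})|A|$ edges leaving it, as required.

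In case (c), the vertices in a metric ball of radius $1/2$ form a clique, and so number at most $\Delta+1$. Let $A_i$ be the set of vertices within $i$ edges of a given vertex. For $i\ge1$,
$$|A_i|\le(\Delta+1)\,\lambda^{\lceil\log_2(2\tau i)\rceil},$$
which is polynomial in $i$. Hence $|A_{i+1}|\le(1+\beta/\Delta)|A_i|$ for some $i$ bounded in terms of $\Delta$, $\beta$, $\lambda$ and $\tau$. At most $\beta|A_i|$ edges leave this set. □

Case (a) includes chordal graphs, cographs, graphs with no induced path of a given length, and string graphs (intersection graphs of curves in the plane).

## 5. Hardness of approximation

Let $\rho(\mathcal G)$ be the infimum of the expected approximation ratios achieved by randomized polynomial time algorithms on similarity graphs in $\mathcal G$.

**Theorem 5.** *There is an absolute constant $c'$ such that, for all sufficiently large $\Delta$ and every hereditary class $\mathcal G$,*
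$$\rho(\mathcal G_\Delta)\le\rho(\mathcal G)\le\Bigl(1+\frac{c'}{\log\Delta}\Bigr)\rho(\mathcal G_\Delta).$$
*In particular, $\rho(\mathcal G)=\lim_{\Delta\to\infty}\rho(\mathcal G_\Delta)$.*

**Proof.** The first inequality holds because $\mathcal G_\Delta\subseteq\mathcal G$. For the second, take $\varepsilon=c'/\log\Delta$, with $c'$ large enough that $\Delta(\varepsilon)\le\Delta$. If $G\in\mathcal G$, then every graph $H_j$ in AlgReduce belongs to $\mathcal G_\Delta$. Any algorithm for $\mathcal G_\Delta$ can therefore be used in step 3, and Theorem 3 applies. □

Thus every inapproximability result against randomized algorithms holds, up to an arbitrarily small loss, at bounded degree. For example, the bound of [10] gives the following.

**Corollary 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\varepsilon>0$ no randomized polynomial time algorithm has expected ratio $24/23-\varepsilon$ on similarity graphs of maximum degree $\Delta$, for some $\Delta=2^{O(1/\varepsilon)}$.*

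Finally, a class closed under induced minors either contains every graph or excludes some fixed graph. Corollary 2 and the APX-hardness theorem of [12] therefore settle which of these classes admit approximation schemes.

**Corollary 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, MinDisAgree has a randomized polynomial time approximation scheme on a class of similarity graphs closed under induced minors if and only if the class omits at least one graph.*

## References

[1] N. Ailon, M. Charikar, A. Newman, Aggregating inconsistent information: ranking and clustering, J. ACM 55 (2008).

[2] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski, Random sampling and approximation of MAX-CSPs, J. Comput. System Sci. 67 (2003).

[3] S. Arora, D. Karger, M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, J. Comput. System Sci. 58 (1999).

[4] S. Azizeddin, E. Kipouridis, Correlation clustering beyond the integrality gap of the cluster LP, arXiv:2612.40007.

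[5] B. Baker, Approximation algorithms for NP-complete problems on planar graphs, J. ACM 41 (1994).

[6] N. Bansal, A. Blum, S. Chawla, Correlation clustering, Machine Learning 56 (2004) 89–113.

[7] B. Barak, M. Hardt, T. Holenstein, D. Steurer, Subsampling mathematical relaxations and average-case complexity, in: Proceedings of SODA, 2011.

[8] A. Berger, A. Grigoriev, A. Winokurow, A PTAS for the cluster editing problem on planar graphs, in: Proceedings of WAOA, 2016.

[9] A. Bhaskara, S. Daruki, S. Venkatasubramanian, Sublinear algorithms for MAXCUT and correlation clustering, arXiv:1802.06992.

[10] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl, Understanding the cluster linear program for correlation clustering, in: Proceedings of STOC, 2024.

[11] N. Cao, V. Cohen-Addad, E. Lee, S. Li, D. R. Lolck, A. Newman, M. Thorup, L. Vogl, S. Yan, H. Zhang, Solving the correlation cluster LP in sublinear time, in: Proceedings of STOC, 2025.

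[12] M. Charikar, V. Guruswami, A. Wirth, Clustering with qualitative information, J. Comput. System Sci. 71 (2005) 360–383.

[13] S. Chawla, K. Makarychev, T. Schramm, G. Yaroslavtsev, Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs, in: Proceedings of STOC, 2015.

[14] V. Cohen-Addad, E. Lee, S. Li, A. Newman, Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering, in: Proceedings of FOCS, 2023.

[15] V. Cohen-Addad, E. Lee, A. Newman, Correlation clustering with Sherali–Adams, in: Proceedings of FOCS, 2022.

[16] V. Cohen-Addad, D. R. Lolck, M. Pilipczuk, M. Thorup, S. Yan, H. Zhang, Combinatorial correlation clustering, in: Proceedings of STOC, 2024.

[17] U. Feige, G. Schechtman, On the optimality of the random hyperplane rounding technique for MAX CUT, Random Structures Algorithms 20 (2002).

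[18] D. García-Soriano, A. Schohn, Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering, arXiv:2607.27829.

[19] I. Giotis, V. Guruswami, Correlation clustering with a fixed number of clusters, Theory of Computing 2 (2006).

[20] O. Goldreich, S. Goldwasser, D. Ron, Property testing and its connection to learning and approximation, J. ACM 45 (1998).

[21] A. Hassidim, J. Kelner, H. Nguyen, K. Onak, Local graph partitions for approximation and testing, in: Proceedings of FOCS, 2009.

[22] T. Korhonen, D. Lokshtanov, Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results, in: Proceedings of SODA, 2024.

[23] M. Lafond, A. López Sánchez, W. Luo, Cluster editing on cographs and related classes, in: Proceedings of STACS, 2025.

[24] R. Lipton, R. Tarjan, Applications of a planar separator theorem, SIAM J. Comput. 9 (1980).

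[25] G. Miller, S.-H. Teng, W. Thurston, S. Vavasis, Separators for sphere-packings and nearest neighbor graphs, J. ACM 44 (1997).

[26] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, in: Proceedings of STOC, 2001.
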